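\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\conn}{\mathrm{conn}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\WR}{\mathrm{WR}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\cand}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\td}{\tilde d}
\newcommand{\trho}{\tilde\rho}
\newcommand{\tO}{\widetilde O}

\title{A Clustering Oracle for Minor-Free Graphs\\ with Query Time Near-Linear in $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
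\maketitle

\begin{abstract}
In $(k,z)$-clustering, one opens at most $k$ centers to minimize the weighted sum of the $z$-th powers of the distances from the clients to their nearest centers. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. Coresets show that roughly $k$ clients determine the cost of every solution. We show that, once a graph excluding a fixed minor has been preprocessed, roughly $k$ steps of computation also suffice to find a near-optimal solution.

For fixed $z$, $\eps$ and excluded minor, and for $n$-vertex graphs with polynomially bounded integer data, we obtain the following.
\begin{itemize}
\item A randomized data structure, built in time $n\,\mathrm{polylog}\,n$, that supports changes to the clients and to the available centers in $\mathrm{polylog}\,n$ worst-case time. Given any $k$, it returns with high probability a $(1+\eps)$-approximate solution with at most $k$ centers, in time $k\,\mathrm{polylog}\,n$. Centers may have opening costs. The graph itself stays fixed, and the constants are doubly exponential in $\poly(1/\eps)$.
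\item For every fixed graph, minor-free or not, a randomized structure with $O(\log n)$ update time that outputs an $\eps$-coreset for any $k$ in time $k\,\mathrm{polylog}\,n$.
\item Approximate centroid sets of size $\poly(1/\eps)\cdot|P|$ for any client set $P$ in a minor-free graph. The dependence on $|P|$ is optimal. The bound of [Cohen-Addad, Saulpic, Schwiegelshohn, STOC'21] is quasi-polynomial in $|P|$.
\end{itemize}
Since an answer may list $k$ centers, the query time is optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}

Clustering problems are often posed many times over the same network. A road map changes slowly, while the demand, the available sites and the number of centers one can afford change constantly. Each new instance then brings little new information, and one would like to solve it without reading the network again.

We study this situation for $(k,z)$-clustering in the shortest-path metric $d$ of a graph $G=(V,E)$. Each vertex $v$ has a weight $w_v\ge0$ and an opening cost $o_v\in[0,\infty]$. Vertices of positive weight are \emph{clients}, and vertices of finite opening cost are \emph{facilities}. The goal is to find a set $S$ of at most $k$ facilities minimizing
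\[\cost(S)=\sum_{f\in S}o_f+\sum_{p\in V}w_p\,d(p,S)^z .\]
The usual $k$-median and $k$-means problems have opening costs in $\{0,\infty\}$.

The framework of Cohen-Addad, Saulpic and Schwiegelshohn~\cite{CSS21} suggests that the true size of such an instance is about $k$. It discretizes the possible centers by an \emph{approximate centroid set}, and deduces that the clients can be replaced by a \emph{coreset} of size near-linear in $k$, in particular when $G$ excludes a fixed minor. This compression does not give a comparable running time, for three reasons. Computing the coreset reads all the clients. The centroid set has quasi-polynomial size and is defined by inspecting the whole graph. Finally, searching it for the best $k$ centers takes time exponential in $k$.

\textbf{Question.} \emph{Can a minor-free graph be preprocessed so that a $(1+\eps)$-approximate clustering of the current clients is found in time near-linear in $k$, however large the graph and the client set are?}

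We answer this positively. We compress both the clients and the facilities in time near-linear in $k$, and we solve the compressed instance in time near-linear in its size.

\subsection{Our Results}

Throughout, $G$ is connected and has $n\ge2$ vertices. Edge lengths are integers in $[1,U]$. Weights and finite opening costs are integers in $[0,U]$. We fix integers $z\ge1$ and $h\ge4$, and a precision $\eps\in(0,1/3)$. The notation $\tO$ hides a factor
\[2^{2^{\poly(1/\eps)}}\cdot\log^{O(z)}(nU),\]
where the polynomial depends on $h$ and $z$.

\begin{theorem}\label{thm:main}
Let $G$ be $K_h$-minor-free. There is a randomized data structure, built in time $\tO(n)$ from $G$ and the initial weights and opening costs, that supports the following operations.
\begin{itemize}
\item Change the weight of a vertex, in time $O(\log n)$.
\item Change the opening cost of a vertex, possibly to or from $\infty$, in time $\tO(1)$.
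\item \textup{\texttt{Query}}$(k)$, in time $\tO(k)$. Provided there is a client and a facility, it returns at most $k$ facilities whose cost is, with high probability, within a factor $1+\eps$ of the optimum for $k$ centers.
\end{itemize}
All time bounds are worst-case, and the operations may depend on earlier answers.
\end{theorem}

In particular, an entirely new client set $P$ is clustered in time $O(|P|\log n)+\tO(k)$. The returned centers compete with all facilities of the graph, although the query never sees most of them. We are not aware of an earlier $(1+\eps)$-approximation for general $k$ with query time sublinear in $n$, even for planar graphs; see Table~\ref{tab}. Some restriction on $G$ is necessary, as $k$-median is APX-hard in general graphs.

With a few extra centers, a solution can be maintained explicitly.

\begin{corollary}\label{cor:explicit}
Let $G$ be $K_h$-minor-free, let all opening costs be zero, and fix $k$. After $\tO(n)$ preprocessing, one can maintain at most $(1+\eps)k$ centers in amortized time $\tO(1)$ per weight change. At any given time, their cost is with high probability at most $1+\eps$ times the optimum for $k$ centers.
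\end{corollary}

The compression of the clients needs no excluded minor.

\begin{theorem}\label{thm:coreset}
For any connected graph $G$ there is a randomized data structure, built in time $\tO(|E|)$, that supports weight changes in time $O(\log n)$. Given $k$, it outputs in time $\tO(k)$ a weighted set of $\tO(k)$ clients that is, with high probability, an $\eps$-coreset for $k$ centers. The operations may depend on earlier answers.
\end{theorem}

Our last result concerns the centroid sets of~\cite{CSS21}, whose definition we recall.

\begin{definition}[\cite{CSS21}]\label{def:centroid}
Let $P,\A\subseteq V$ be nonempty. A set $\cand\subseteq V$ is an \emph{$\A$-approximate centroid set} for $P$ if every $S\in V^k$ has a counterpart $\tilde S\in\cand^k$ such that
\[|d(p,S)^z-d(p,\tilde S)^z|\le\frac{\eps}{z\log(z/\eps)}\big(d(p,S)^z+d(p,\A)^z\big)\]
for all $p\in P$ with $\min(d(p,S),d(p,\tilde S))\le\frac{8z}{\eps}\,d(p,\A)$.
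\end{definition}

\begin{theorem}\label{thm:centroid}
If $G$ is $K_h$-minor-free, then for all $P$, $\A$ and $k$ there is an $\A$-approximate centroid set for $P$ of size $(1/\eps)^{O_{h,z}(1)}\cdot|P|$.
\end{theorem}

The bound in~\cite{CSS21} is $\exp(O(\log^2|P|+\eps^{-4}\log|P|))$. A bound polynomial in $|P|$ follows from the VC-dimension of balls, so the content of Theorem~\ref{thm:centroid} is linearity. This is optimal: if $P$ is the set of leaves of a unit star and $\A$ is its center, then $\cand$ must contain $P$.

\begin{table}[ht]
\centering\small
\begin{tabular}{r|c|c|c}
Reference & Metric & Guarantee & Time\\\hline\hline
\multicolumn{4}{l}{\textbf{Each instance solved from scratch}}\\\hline
\cite{CKM16} & minor-free & $1+\eps$ & $n^{\poly(1/\eps)}$\\
\cite{CPP19a} & planar & $1+\eps$ & $2^{O(k\log k)}n^{O(1)}$\\
\cite{CPP19a} & planar & $1+\eps$, with $(1+\eps)k$ centers & $n^{O(1)}$\\
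\cite{FNRS26} & any graph & $O(1)$ & $\tO(|E|)$\\\hline\hline
\multicolumn{4}{l}{\textbf{Changing clients}}\\\hline
\cite{BCF25} & any, with distance access & $O(1)$ & $\tO(k)$ per update\\
\textbf{This paper} & minor-free, preprocessed & $1+\eps$ & $O(\log n)$ update, $\tO(k)$ query
\end{tabular}
\caption{Algorithms for $k$-median. Constant factors depending on $\eps$ are omitted, except in the exponent of $n$.}\label{tab}
\end{table}

\subsection{Overview of Our Techniques}

\paragraph{Compressing the clients.}
We order the vertices once, so that every ball is covered by a few intervals of not much larger diameter. The weights are stored in a prefix-sum tree over this order. A query cuts the order greedily into $\tO(k)$ intervals, in each of which weight times diameter to the power $z$ is $O(\opt/k)$. A logarithmic number of samples per interval then gives a coreset. As in~\cite{CSS21}, intervals far from a solution need no concentration argument, because their total weight is preserved.

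\paragraph{Compressing the facilities.}
At each distance scale we approximate the metric by random forests of \emph{constant} depth. The leaves are the vertices, and each leaf stores a rounded distance to a portal at each of its ancestors. Seen from outside a subtree, the facilities inside it fall into constantly many types. We keep the cheapest facility of each type at each node. A query needs only the facilities stored above the coreset points.

\paragraph{Solving the compressed instance.}
One forest serves only a bounded range of distances, so we must predict how far each client travels. From a current solution $\A$ we derive a $1$-Lipschitz function $\rho$, and force the new solution to have a center within $\rho(x)$ of every $x$. Suppose $x$ is served by $f$. If $\rho(f)\ll\rho(x)$, the Lipschitz property gives $d(x,f)\approx\rho(x)$, so $x$ can simply pay $\rho(x)$. Otherwise $x$ and $f$ have similar scales and can be placed in the same forest. This gives one forest of constant depth for the whole instance, on which we run a dynamic program.

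\paragraph{Respecting the bound on the number of centers.}
The random forest destroys a few connections, and repairing them takes extra centers. We compute from $\A$ a number $m$ such that a small fraction of $m$ centers can be closed cheaply in the optimum. All but $\poly(1/\eps)\cdot m$ clusters of $\A$ are then tight, isolated, and matched to exactly one optimal center. These are optimized separately and never need repair.

\subsection{Roadmap}
Sections~\ref{sec:related} and~\ref{sec:prelim} contain related work and definitions. Section~\ref{sec:algo} derives Theorem~\ref{thm:main} from its four components, which are proved in Sections~\ref{sec:clients} to~\ref{sec:hub}. Section~\ref{sec:centroid} proves Theorem~\ref{thm:centroid} and can be read on its own.

\section{Related Work}\label{sec:related}

\paragraph{Coresets and Centroid Sets}
Coresets of size independent of $n$ for minor-free graphs are due to Braverman, Jiang, Krauthgamer and Wu~\cite{BJKW21}, and were improved in~\cite{CSS21,CDRSS25}. The closest precedent for our compression of facilities is by Cohen-Addad, Pilipczuk and Pilipczuk~\cite{CPP19a}. For planar $k$-median, they compute in polynomial time $k(\eps^{-1}\log n)^{O(\eps^{-3})}$ facilities that contain a near-optimal solution.

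\paragraph{Approximation Schemes}
Local search is a PTAS in minor-free graphs~\cite{CKM16}. Near-linear time schemes are known for doubling metrics~\cite{CFS21} and partially doubling metrics~\cite{DHPSY26}. We take three ideas from Cohen-Addad, Feldmann and Saulpic~\cite{CFS21}: repairing a random decomposition with centers of $\A$ after closing some optimal centers, iterating from a poor solution, and indexing the dynamic program by rounded costs. Shifting over distance scales appears in the planar facility location scheme of~\cite{CPP19b}. Our function $\rho$ is related to the radii of Mettu and Plaxton~\cite{MP03}.

Contracting a low-diameter partition and using one portal per part is done in~\cite{CLPP23}, which embeds minor-free metrics into graphs of polylogarithmic treedepth; see also~\cite{Le26}. Those embeddings treat all scales at once. For us, constant depth is essential.

\paragraph{Dynamic Clustering}
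In general metrics, coresets and constant-factor approximations can be maintained with update time polynomial or near-linear in $k$~\cite{HK20,DHS24,BCF25}. Those results do not preprocess the metric. In low-dimensional Euclidean space, coresets can be extracted from cell counts in a grid hierarchy~\cite{FS05}, and range clustering queries are studied in~\cite{OA18}. Section~\ref{sec:clients} replaces the grid by sparse partitions~\cite{JLNRS05,MPVX15}, and cuts intervals greedily as in~\cite{HK07}.

\paragraph{Sparsity}
It is known that deleting a random set of vertices, each with small probability, can reduce a minor-free graph to bounded treedepth, with polynomial bounds~\cite{DS20,HLMR26}. Lemma~\ref{lem:fragile} gives a linear-time sampler. It adapts the Baker game strategy of Dvo\v{r}\'ak~\cite{Dvo20}, which uses a partition computed in quadratic time. The counting in Section~\ref{sec:centroid} follows the argument for neighborhood complexity in~\cite{RSS19}. A metric analogue of weak coloring numbers appears in~\cite{BP25}.

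\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Definitions}
We write $P$ for the set of clients and $B(v,r)$ for the closed ball of radius $r$ around $v$. Diameters are measured in $d$. For a set $\Omega$ with weights $\omega$ and a nonempty $S\subseteq V$, let
\[\conn(\Omega,S)=\sum_{p\in\Omega}\omega_p\,d(p,S)^z,\qquad o(S)=\sum_{f\in S}o_f,\qquad \cost(\Omega,S)=o(S)+\conn(\Omega,S).\]
The set $\Omega$ is an \emph{$\eps$-coreset} for $k$ centers if $|\conn(\Omega,S)-\conn(P,S)|\le\eps\,\conn(P,S)$ whenever $1\le|S|\le k$. We may assume $k\le n$.

Arithmetic operations on reals take unit time. \emph{With high probability} means with probability at least $1-(nU)^{-c}$, for a constant $c$ of our choice. A $K_h$-minor-free graph has $O_h(n)$ edges. In error bounds, $O(\cdot)$ hides factors depending only on $z$.

\begin{fact}\label{fact:power}
Let $\gamma\in(0,1)$ and $x_p,y_p\ge0$. If $\sum\omega_px_p^z=O(W)$ and $\sum\omega_py_p^z=O(\gamma^zW)$, then $\sum\omega_p(x_p+y_p)^z\le\sum\omega_px_p^z+O(\gamma W)$.
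\end{fact}
This follows from the convexity inequality $(x+y)^z\le(1+\gamma)^{z-1}x^z+(1+1/\gamma)^{z-1}y^z$.

\subsection{Hub Forests: Definitions}
In a rooted forest, every node counts as its own ancestor.

\begin{definition}
A \emph{hub forest} of complexity $\tau$ on $Q\subseteq V$ is a rooted forest $T$ with leaf set $Q$ and at most $\tau$ nodes on any root-to-leaf path. Each node $t$ has a \emph{portal} $\pi_t\in V$ and a set $\Sigma_t\subseteq[0,\infty]$ of at most $\tau$ values, including $\infty$. Each leaf $v$ below $t$ has a \emph{label} $\ell_t(v)\in\Sigma_t$ with $\ell_t(v)\ge d(v,\pi_t)$. For a leaf $v$ we have $\pi_v=v$ and $\ell_v(v)=0$. We set
\[d_T(u,v)=\min\{\ell_t(u)+\ell_t(v):t\text{ is a common ancestor of }u\text{ and }v\},\]
where $\min\emptyset=\infty$.
\end{definition}
Note that $d_T\ge d$ and $d_T(v,v)=0$.

\begin{definition}
A \emph{$\mu$-hub family} consists of hub forests $T_{i,j}$ on $V$, for $i\in\mathbb Z$ and $1\le j\le J$, with the following property. Whenever $d(u,v)\le2^i/\mu$, all but at most $\mu J$ indices $j$ satisfy
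\[d_{T_{i,j}}(u,v)\le d(u,v)+\mu2^i.\]
Such an index is \emph{good} for $(u,v)$ at scale $i$.
\end{definition}

If $2^i/\mu<1$, the forest of isolated leaves will do. If $\mu2^i\ge2nU$, so will a star whose root labels all equal $nU$. Hence only $O(J\log(nU/\mu))$ forests are stored.

\section{The Data Structure, and Proof of Theorem~\ref{thm:main}}\label{sec:algo}

\subsection{The algorithm}
Let $\gamma=c_z\eps$, where $c_z\le1/128$ is a sufficiently small constant depending on $z$. Set
\[\eta=\gamma^{2z},\qquad\Lambda=\gamma^{-2},\qquad\delta=\gamma^{5z},\qquad M=\lceil2\delta^{-1}\log_2(8/\delta)\rceil,\qquad\mu=2^{-M}.\]
Then $\mu\le\delta/2$. Apart from the bound on $|E|$, the excluded minor enters Theorem~\ref{thm:main} only through the next lemma.

\begin{lemma}\label{lem:hub}
If $G$ is $K_h$-minor-free, one can compute in time $\tO(n)$ forests of complexity $\tau=(1/\mu)^{O_h(1)}$, with $J=\tO(1)$, that form a $\mu$-hub family with high probability.
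\end{lemma}

We fix such a family and let $\td(u,v)=\min_{i,j}d_{T_{i,j}}(u,v)$.

\begin{fact}\label{fact:nn}
We have $d\le\td\le(1+\mu)d\le 2d$, and $\td$ can be evaluated in time $\tO(1)$. A set $X\subseteq V$ with offsets $R_x\ge0$ can be preprocessed in time $\tO(|X|)$ so that, for any $v$, a minimizer of $\td(v,x)+R_x$ over $X$, or over $X\setminus\{v\}$, is found in time $\tO(1)$.
\end{fact}
\begin{proof}
For $u\ne v$, use a good index at the scale $i$ with $2^i\le d(u,v)<2^{i+1}$. Each vertex has $\tO(1)$ ancestors in the whole family. At every ancestor $t$ of a vertex of $X$, store the two vertices $x\in X$ below $t$ with the smallest $\ell_t(x)+R_x$. A search scans the ancestors of $v$.
\end{proof}

The facilities are compressed by lists that do not depend on the clients or on $k$.

\begin{lemma}\label{lem:lists}
After $\tO(n)$ preprocessing, and in time $\tO(1)$ per change of an opening cost, one can maintain lists of facilities $\calL(v)$, $v\in V$, each of which can be enumerated in time $\tO(1)$. For every nonempty weighted set $\Omega$ and every nonempty set $S$ of facilities, there is a nonempty $S'\subseteq\bigcup_{p\in\Omega}\calL(p)$ with $|S'|\le|S|$ and $\cost(\Omega,S')\le(1+O(\mu))\cost(\Omega,S)$.
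\end{lemma}

\begin{lemma}\label{lem:improve}
Let $\Omega$ be a nonempty set with positive weights and $\cand$ a set of facilities. Let $\opt'$ be the minimum of $\cost(\Omega,S)$ over $S\subseteq\cand$ with $1\le|S|\le k$. Given any such solution $\A$, a procedure \textup{\texttt{Improve}} returns another such solution $S$ in time $\tO(|\Omega|+|\cand|)$. With high probability,
\[\cost(\Omega,S)\le\opt'+O(\gamma)\cdot\cost(\Omega,\A).\]
\end{lemma}

The data structure consists of the hub family, the lists, and the structure of Theorem~\ref{thm:coreset} with precision $\gamma$. The operation \texttt{Query}$(k)$ proceeds as follows.
\begin{enumerate}
\item \textbf{Clients.} Extract a $\gamma$-coreset $\Omega$ for $k$ centers.
\item \textbf{Facilities.} Let $\cand=\bigcup_{p\in\Omega}\calL(p)$.
\item \textbf{Solution.} Let $\omega_0=\min(1,\min_p\omega_p)$. Start from any one facility of $\cand$, apply \texttt{Improve} $\lceil\log_2((nU)^{z+2}/(\gamma\omega_0))\rceil$ times, and return the result.
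\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both $\Omega$ and $\cand$ have size $\tO(k)$. The coreset of Section~\ref{sec:clients} has total weight at most $nU$ and satisfies $1/\omega_0=\tO(1)$. So there are $\tO(1)$ calls to \texttt{Improve}, and the time bounds follow.

Let $W_t$ be the cost on $\Omega$ after $t$ calls. Then $W_0\le(nU)^{z+2}$ and $W_{t+1}\le\opt'+O(\gamma)W_t$. For small $c_z$ this gives $W_t\le(1+O(\gamma))\opt'+2^{-t}W_0$, and at the end the last term is at most $\gamma\omega_0$. Every nonzero cost is at least $\omega_0$. Hence the final cost is at most $(1+O(\gamma))\opt'$, also when $\opt'=0$. By Lemma~\ref{lem:lists} and the coreset property, the output is a $(1+O(\gamma))$-approximation for the full instance. For small $c_z$ this factor is at most $1+\eps$.

The preprocessing succeeds when the conclusions of Lemma~\ref{lem:hub} and of Lemma~\ref{lem:hier} below hold. These do not mention weights or opening costs. Given them, a query succeeds with high probability over its own fresh random choices, in every state of the structure. Operations may therefore depend on earlier answers.
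\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Let $b=\lfloor\eps k/2\rfloor$. Initially, and after every $b+1$ changes, compute $S=\texttt{Query}(k+b)$. Maintain $S\cup X$, where $X$ is the set of at most $b$ vertices changed since that query. Let $P_0$ be the clients at the time of the query, $P$ the current clients, and $S^\star$ an optimal set of $k$ centers for $P$. The two weightings agree outside $X$, so
\[\conn(P,S\cup X)\le\conn(P_0,S)\le(1+\eps)\conn(P_0,S^\star\cup X)\le(1+\eps)\conn(P,S^\star).\qedhere\]
\end{proof}

\section{Compressing the Clients: Proof of Theorem~\ref{thm:coreset}}\label{sec:clients}

\subsection{Ordering the Vertices}
The next lemma combines the exponential shifts of~\cite{MPVX15} with the nesting of~\cite{JLNRS05}.

\begin{lemma}\label{lem:hier}
There are $\beta,\nu,L=O(\log(nU))$, with $\beta\ge2$, for which one can compute in time $\tO(|E|)$ nested partitions $\calP_0,\dots,\calP_L$ of $V$, from the singletons to $\{V\}$. With high probability, for all $i$, the cells of $\calP_i$ have diameter at most $\beta^i$, and every ball of radius $\beta^{i-1}$ meets at most $\nu$ of them.
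\end{lemma}
\begin{proof}
The claims hold for $\calP_0$, as distinct vertices are at distance at least $1$. Let $L$ be the least integer with $\beta^L\ge nU$, and let $\calP_L=\{V\}$. For $0<i<L$, put $r=2\beta^{i-1}$ and draw independent exponential variables $\xi_u$ of mean $2r$, one per vertex. Assign each $v$ to the vertex $u$ with the largest \emph{score} $\xi_u-d(u,v)$. This takes one shortest-path computation. Since $d(u,v)\le\xi_u$ for the winner, the resulting groups have diameter $O(r\log(nU))$ with high probability.

If the group of $u$ meets $B(x,r)$, then the score of $u$ at $x$ is within $2r$ of the largest. Condition on the $(\nu+1)$-th largest score at $x$ and on the set of $\nu$ vertices that exceed it. By memorylessness, their excesses dominate independent exponentials of mean $2r$. So more than $\nu$ groups meet $B(x,r)$ with probability at most $(1-1/e)^\nu$. Take a union bound over $x$ and $i$.

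To form $\calP_i$, choose one vertex in each cell of $\calP_{i-1}$, and merge the cells whose chosen vertices share a group. The new diameters are $O(\beta^{i-1}\log(nU))$, which is at most $\beta^i$ for suitable $\beta$. If $B(x,\beta^{i-1})$ meets a new cell, then $B(x,r)$ meets its group.
\end{proof}

Order $V$ so that every cell is an interval, and keep the weights in a balanced tree supporting prefix sums. A weight change takes time $O(\log n)$.

The \emph{level} of an interval $I$ is the least $i$ such that a cell of $\calP_i$ contains $I$. Let $D(I)=\beta^i$ if this level $i$ is positive, and $D(I)=0$ for singletons. Thus $D(I)$ bounds the diameter of $I$. The \emph{load} of $I$ is $w(I)D(I)^z$. It is monotone under inclusion, and is computed from the endpoints of $I$ in time $\tO(1)$.

\subsection{Cutting the Order into Intervals}
Let $Z$ be the minimum of $\conn(P,S)$ over all $S\subseteq V$ with $1\le|S|\le k$. For a threshold $\theta>0$, the \emph{greedy partition} repeatedly removes the longest prefix of load at most $\theta$. Each prefix is found by binary search.

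\begin{lemma}\label{lem:greedy}
If $\theta\ge Z/k$, the greedy partition has at most $\alpha k$ intervals, where $\alpha=1+4\nu L+2\beta^{2z}$.
\end{lemma}
\begin{proof}
Let $S$ attain $Z$. Merge the first interval with the second, the third with the fourth, and so on. The merged intervals are disjoint and have load greater than $\theta$, so their levels are positive.

Consider those of level $i$. At most $k\nu$ cells of $\calP_{i-1}$ come within distance $\beta^{i-2}$ of $S$. An interval of level $i$ that meets such a cell is not contained in it, so it contains the first or the last vertex of the cell. This accounts for at most $2k\nu$ merged intervals. Every other merged interval $I$ of level $i$ contributes at least $w(I)\beta^{(i-2)z}>\theta/\beta^{2z}$ to $Z$. In total there are at most $2k\nu L+\beta^{2z}k$ merged intervals.
\end{proof}

\subsection{Sampling inside Intervals}
\begin{proof}[Proof of Theorem~\ref{thm:coreset}]
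List the clients by searching the prefix sums, and stop after $k+1$ of them. If there are at most $k$, output them. Otherwise $Z\ge1$. Run the greedy partition for $\theta=1/k,2/k,4/k,\dots$, aborting any run that exceeds $\alpha k$ intervals. By Lemma~\ref{lem:greedy}, the first completed run has $\theta\le2Z/k$.

From each of its intervals $I$ with $w(I)>0$, draw $s=\Theta((3z/\eps)^z\eps^{-2}\log(nU))$ independent samples in proportion to weight, and give each the weight $w(I)/s$. Their union $\Omega$ is obtained in time $\tO(k)$.

Fix $S$ with $1\le|S|\le k$. Call $I$ \emph{far} if $\min_{v\in I}d(v,S)\ge(2z/\eps)D(I)$. On a far interval, $d(v,S)^z$ varies by a factor of at most $1+\eps$, and the total weight is preserved. Hence the far intervals cause an error of at most $\eps\,\conn(P,S)$.

A sample from any other interval contributes at most $b=(3z/\eps)^z\theta/s$. These contributions are independent, and their sum is an unbiased estimate of a quantity at most $\conn(P,S)$. We also have $\conn(P,S)\ge Z\ge k\theta/2$. By Bernstein's inequality, the error exceeds $\eps\,\conn(P,S)$ with probability at most
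\[2\exp\Big(-\frac{\eps^2\conn(P,S)}{3b}\Big)\le2\exp\Big(-\frac{\eps^2ks}{6(3z/\eps)^z}\Big).\]
A union bound over at most $n^k$ sets $S$ shows that $\Omega$ is a $2\eps$-coreset with high probability. It remains to halve $\eps$.
\end{proof}

\section{Compressing the Facilities: Proof of Lemma~\ref{lem:lists}}\label{sec:lists}

Let $t$ be a node in one of the forests, and $f$ a leaf below it. The \emph{type} of $f$ at $t$ is the vector of labels $\ell_{t'}(f)$ over all ancestors $t'$ of $t$. There are at most $\tau^\tau$ types at $t$. For each node and type, keep the facilities of that type in a balanced search tree ordered by opening cost. The cheapest one is the \emph{representative} of the type.

Let $\calL(v)$ consist of all representatives at all ancestors of $v$, over all forests. Changing $o_f$ affects one search tree per ancestor of $f$. This gives the time bounds.

For the approximation guarantee, assign each point of $\Omega$ to a nearest center of $S$, and drop unused centers. Fix $f\in S$ and let $X$ be its assigned points. It suffices to find $f'\in\bigcup_{p\in\Omega}\calL(p)$ with $o_{f'}\le o_f$ and $\conn(X,\{f'\})\le(1+O(\mu))\conn(X,\{f\})$.

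Let $q\in X$ be closest to $f$, and let $r=d(q,f)$. If $r=0$, then $f$ is the representative at the leaf $q$, and we take $f'=f$. Otherwise let $2^i\le r<2^{i+1}$. Call $p\in X$ \emph{near} if $d(p,f)\le2^i/\mu$; in particular, $q$ is near. Choose $j$ uniformly among the at least $J/2$ indices that are good for $(q,f)$ at scale $i$, and let $T=T_{i,j}$. For each near $p$, the index $j$ is good for $(p,f)$ with probability at least $1-2\mu$.

Let $t$ be the lowest ancestor of $f$ in $T$ with a point of $\Omega$ below it. It exists because $d_T(q,f)<\infty$. Let $f'$ be the representative of the type of $f$ at $t$. Then $f'$ lies in the list of a point of $\Omega$, and $o_{f'}\le o_f$. Every common ancestor of $f$ and a point $p\in\Omega$ is an ancestor of $t$. Therefore
\[d(p,f')\le d_T(p,f')\le d_T(p,f)\qquad\text{for all }p\in\Omega.\]
Taking $p=q$ gives $d(f,f')\le3r$. Since $d(p,f)\ge r$ on $X$, the ratio $d(p,f')/d(p,f)$ is at most
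\begin{itemize}
\item $1+\mu$, if $p$ is near and $j$ is good for $(p,f)$;
\item $1+6\mu$, if $p$ is not near, because then $r<2\mu\,d(p,f)$;
\item $4$, in every case.
\end{itemize}
In expectation the connection cost grows by a factor of at most $(1+6\mu)^z+2\mu4^z$, so some choice of $j$ works.\qed

\section{Solving the Compressed Instance: Proof of Lemma~\ref{lem:improve}}\label{sec:solve}

In this section the clients are $\Omega$ and the facilities are $\cand$. We drop $\Omega$ from the notation $\cost$ and $\conn$. Let $Q=\Omega\cup\cand$ and $N=|Q|$.

\subsection{Description of the Improve Algorithm}

\textbf{1. Clusters.} Assign each client to a $\td$-nearest center of $\A$, and remove unused centers from $\A$. For $a\in\A$, let $C_a$ be its clients and $n_a>0$ their total weight. Set
\[c_a=o_a+\sum_{p\in C_a}\omega_p\td(p,a)^z,\qquad W=\sum_ac_a,\qquad\Delta_a=\min_{a'\in\A\setminus\{a\}}\td(a,a').\]
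Then $\opt'\le W$, and $W$ is at most $2^z$ times the cost of the input solution. If $W=0$, return $\A$.

\textbf{2. Classification.} Let $u=k-|\A|$, and let $\kappa_1\le\kappa_2\le\cdots$ be the values $n_a\Delta_a^z$ in sorted order. Let $l$ be the largest index with $\kappa_l\le W/(u+l)$, or $0$ if there is none. The first $l$ centers in this order are \emph{light}, and the others are \emph{heavy}. Put
\[m=u+l+1,\qquad\lambda=W/m,\qquad r_a=(\lambda/n_a)^{1/z}.\]
By the choice of $l$,
\begin{equation}\label{eq:light}
\sum_{a\text{ light}}n_a\Delta_a^z\le W,\qquad\text{and}\qquad r_a<\Delta_a\ \text{ for heavy }a.
\end{equation}
A heavy center is \emph{rigid} if $c_a\le\eta\lambda$.

\textbf{3. Anchors.} For rigid $a$, define its \emph{core} $C_a^\circ$, its local facilities $F_a$, and a local objective:
\begin{gather*}
C_a^\circ=\{p\in\Omega:\td(p,a)\le r_a/16\},\qquad F_a=\{f\in\cand:\td(f,a)\le2\gamma r_a\},\\
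g_a(f)=o_f+\sum_{p\in C_a^\circ}\omega_p\td(p,f)^z.
\end{gather*}
Using Lemma~\ref{lem:recenter}, find an \emph{anchor} $a^*\in F_a$ with
\begin{equation}\label{eq:anchor}
g_a(a^*)\le\min_{f\in F_a}g_a(f)+\gamma c_a\le2c_a.
\end{equation}
For non-rigid $a$, let $a^*=a$. The \emph{proxy} of a client $p$ is $\bar p=a^*$ if $p$ lies in the core of a rigid $a$, and $\bar p=p$ otherwise. Let $e_p=\td(p,\bar p)$.

\textbf{4. Scales.} Let $R_a=\Lambda\big((\lambda+c_a)/n_a\big)^{1/z}$, and
\[\rho(x)=\min_a\big(d(x,a^*)+R_a\big),\qquad\trho(x)=\min_a\big(\td(x,a^*)+R_a\big).\]
The function $\rho$ is positive and $1$-Lipschitz, and $\rho\le\trho\le(1+\mu)\rho$. Compute $\trho$ on $Q$. We always have $\trho(a^*)\le R_a$; call $a$ \emph{essential} if equality holds.

\textbf{5. Forests.} For each $\xi\in\{0,\dots,M-1\}$ and $j\le J$, build a hub forest $T$ on $Q$ as follows. Let $i(x)$ be the largest integer $i\equiv\xi\pmod M$ with $2^i\le\trho(x)$. Then $T$ is the disjoint union, over $i$, of the part of $T_{i,j}$ formed by the leaves $x\in Q$ with $i(x)=i$ and their ancestors.

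\textbf{6. Optimization.} For $S\subseteq\cand$, set $\val_T(S)=\infty$ unless $d_T(a^*,S)\le R_a$ for every essential $a$. When these constraints hold, set
\[\val_T(S)=o(S)+\sum_{p\in\Omega}\omega_p\Big(e_p+\min\big(\trho(\bar p),d_T(\bar p,S)\big)\Big)^z.\]
For each of the $MJ$ forests, approximately minimize $\val_T(S)$ subject to $|S|\le k$, using Lemma~\ref{lem:dp}. Return the set of smallest value found, or $\A$ if none is found.

\subsection{Basic Properties}

\begin{fact}\label{fact:sep}
The balls $B(a,r_a/4)$ of heavy centers are pairwise disjoint. If $a$ is heavy and $\td(x,a)\le r_a/16$, then $a$ is the unique $\td$-nearest center of $x$.
\end{fact}
Both claims follow from \eqref{eq:light}, which gives $d(a,a')\ge\Delta_a/2>r_a/2$ for heavy $a$ and all $a'\ne a$. In particular $C_a^\circ\subseteq C_a$, and the sets $F_a$ are disjoint. By Fact~\ref{fact:nn}, Steps 1 to 5 take time $\tO(N)$, apart from the choice of anchors.

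\begin{lemma}\label{lem:recenter}
With high probability, anchors satisfying \eqref{eq:anchor} are found in total time $\tO(N)$.
\end{lemma}
\begin{proof}
We have $a\in F_a$ and $g_a(a)\le c_a$, which gives the second inequality in \eqref{eq:anchor}. If the core is empty, take the cheapest facility of $F_a$. Otherwise let $q$ be the equal mixture of the distributions on $C_a^\circ$ proportional to $\omega_p$ and to $\omega_p\td(p,a)^z$, omitting the second if it is undefined. For $f\in F_a$, two applications of the triangle inequality give
\[\omega_p\td(p,f)^z/q_p=O\big(c_a+\omega(C_a^\circ)\,d(a,f)^z\big)=O\big(c_a+g_a(f)\big).\]
By Hoeffding's inequality, $O(\gamma^{-2}\log(nU))$ samples from $q$ estimate every $g_a(f)$ within $\frac\gamma8(c_a+g_a(f))$, with high probability. Let $a^*$ minimize the estimate. Then $(1-\frac\gamma8)g_a(a^*)\le\min g_a+\frac{3\gamma}8c_a$, which implies \eqref{eq:anchor}. The time spent on $a$ is $\tO(|C_a^\circ|+|F_a|)$.
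\end{proof}

\begin{lemma}\label{lem:sound}
If $\val_T(S)<\infty$, then $S$ is nonempty and $\cost(S)\le\val_T(S)$.
\end{lemma}
\begin{proof}
We claim that $d(a^*,S)\le R_a$ for all $a$. For essential $a$ this holds because $d\le d_T$. For any other $a$ there is $b\in\A$ with $d(a^*,b^*)+R_b<R_a$, so the claim follows by induction on $R_a$. Thus $S\neq\emptyset$ and $d(x,S)\le\rho(x)\le\trho(x)$ for all $x$. Finally, $d(p,S)\le e_p+d(\bar p,S)$.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $x,y\in Q$, and choose $\xi$ and $j$ independently and uniformly. With probability at least $1-\delta$,
\[\min\big(\trho(x),d_T(x,y)\big)\le d(x,y)+\delta\rho(x).\]
\end{lemma}
\begin{proof}
If $d(x,y)\ge(1-\delta/2)\rho(x)$, the claim follows from $\trho(x)\le(1+\delta/2)\rho(x)$. Otherwise the Lipschitz property gives $\rho(y)/\rho(x)\in[\delta/2,2]$. Then $\lfloor\log_2\trho(x)\rfloor$ and $\lfloor\log_2\trho(y)\rfloor$ differ by at most $\log_2(8/\delta)$. Hence $i(x)\ne i(y)$ with probability at most $\log_2(8/\delta)/M\le\delta/2$.

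Suppose $i(x)=i(y)=i$. Then $d(x,y)\le\trho(x)<2^{i+M}=2^i/\mu$. So $j$ is good for $(x,y)$ at scale $i$, except with probability $\mu\le\delta/2$. In that case the error is at most $\mu2^i\le2\mu\rho(x)\le\delta\rho(x)$.
\end{proof}

\subsection{A Near-Optimal Solution of Small Value}

We modify an optimal solution three times: we close some centers, move others to their anchors, and open the anchors whose constraints fail. Averaging the triangle inequality over each cluster shows that, for every nonempty $S$,
\begin{equation}\label{eq:avg}
\sum_an_a\,d(a,S)^z=O\big(W+\conn(S)\big).
\end{equation}

\begin{lemma}\label{lem:slack}
There is a nonempty $S_1\subseteq\cand$ with $|S_1|\le k-\lfloor\gamma m\rfloor$ and $\cost(S_1)\le\opt'+O(\gamma W)$.
\end{lemma}
\begin{proof}
Let $S_0$ be optimal and $s=\lfloor\gamma m\rfloor$. We may assume $|S_0|>k-s$. Then $s\ge1$, so $m\ge128$.

Mark each center of $\A$ independently with probability $1/2$. Close a light center if it is marked and its $\td$-nearest other center is not. Some outcome closes at least $l/4$ centers. The remaining set $\A'$ has size at most $k-u-l/4\le k-(m-1)/4$. Each closed $a$ has an open center within distance $\Delta_a$, so $\conn(\A')=O(W)$ by \eqref{eq:light}.

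Let $Y\subseteq S_0$ consist of one nearest center of $S_0$ for each point of $\A'$. Then $|S_0\setminus Y|\ge(m-1)/4-s\ge m/8$. Also $d(p,Y)\le2d(p,\A')+d(p,S_0)$ for all $p$, so $\conn(Y)=O(W)$. Remove from $S_0$ a uniformly random set of $s$ centers of $S_0\setminus Y$. Each client loses its center with probability at most $8\gamma$, and can then use $Y$. The expected increase in cost is $O(\gamma W)$.
\end{proof}

Call $a\in\A$ \emph{matched} if it is rigid, the ball $B(a,r_a/4)$ contains exactly one center $f_a$ of $S_1$, and $d(a,f_a)\le\gamma r_a$. Let $\I$ be the set of all other centers of $\A$. A client is \emph{free} if it is not in the core of a matched center.

\begin{lemma}\label{lem:count}
We have
\[\sum_{a\in\I,\ a\text{ rigid}}c_a=O(\gamma^zW),\qquad\sum_{a\in\I}(\lambda+c_a)=O(W/\eta),\qquad\sum_{p\text{ free}}\omega_p\rho(\bar p)^z=O(\Lambda^zW/\eta).\]
\end{lemma}
\begin{proof}
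A heavy center with $d(a,S_1)>\gamma r_a$ contributes more than $\gamma^z\lambda$ to \eqref{eq:avg} for $S=S_1$. So there are $m'=O(m/\gamma^z)$ of them. Each of the other $k-m+1-m'$ heavy centers has a center of $S_1$ in its ball. The balls are disjoint and $|S_1|\le k$, so at most $m+m'$ of these balls contain a second center. Hence $\I$ contains $O(m/\gamma^z)$ rigid centers. Each has $c_a\le\eta\lambda=\gamma^{2z}W/m$, which gives the first bound.

Fewer than $m$ centers are light, and at most $m/\eta$ have $c_a>\eta\lambda$. So $|\I|=O(m/\eta)$, which gives the second bound.

For the third, let $p\in C_a$ be free. Suppose $a$ is rigid and $p\notin C_a^\circ$. Then $r_a<16\,\td(p,a)$, $R_a\le2\Lambda r_a$ and $d(a,a^*)\le2\gamma r_a$, so $\rho(\bar p)=O(\Lambda)\,\td(p,a)$. In all other cases $a\in\I$ and $\rho(\bar p)\le\td(p,a)+R_a$. Now sum over $p$, using $n_aR_a^z=\Lambda^z(\lambda+c_a)$ and the second bound.
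\end{proof}

Let $S_2$ be obtained from $S_1$ by replacing $f_a$ with $a^*$ for every matched $a$.

\begin{lemma}\label{lem:move}
The quantity $\Phi=o(S_2)+\sum_p\omega_p\big(e_p+d(\bar p,S_2)\big)^z$ is at most $\opt'+O(\gamma W)$.
\end{lemma}
\begin{proof}
Let $a$ be matched. A client of $C_a^\circ$ is within $r_a/8$ of $f_a$, and farther than $3r_a/16$ from the rest of $S_1$. So $S_1$ serves it from $f_a$. The anchor and the core together contribute $g_a(a^*)$ to $\Phi$. Since $f_a\in F_a$, inequality \eqref{eq:anchor} gives
\[g_a(a^*)\le(1+\mu)^z\Big(o_{f_a}+\sum_{p\in C_a^\circ}\omega_pd(p,S_1)^z\Big)+\gamma c_a.\]

Now let $p$ be free. If $S_1$ serves $p$ from some $f_a$, then $p\notin C_a^\circ$. Hence $d(p,a)>r_a/32$ and $d(p,f_a)\ge r_a/64$, while $d(f_a,a^*)\le3\gamma r_a$. It follows that every free client satisfies
\[e_p+d(\bar p,S_2)\le2e_p+d(p,S_2)\le2e_p+(1+192\gamma)\,d(p,S_1).\]
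By \eqref{eq:anchor} and Lemma~\ref{lem:count}, $\sum_{p\text{ free}}\omega_pe_p^z=O(\gamma^zW)$. Apply Fact~\ref{fact:power} to the free clients, then add the matched centers and the remaining opening costs. This gives $\Phi\le\cost(S_1)+O(\gamma W)$, and Lemma~\ref{lem:slack} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:struct}
For some $(\xi,j)$ there is $S\subseteq\cand$ with $|S|\le k$ and $\val_T(S)\le\opt'+O(\gamma W)$.
\end{lemma}
\begin{proof}
The set $S_2$ does not depend on $(\xi,j)$, which we choose at random. Let $X$ be the set of essential $a$ with $d_T(a^*,S_2)>R_a$. Matched centers have $a^*\in S_2$, so $X\subseteq\I$.

First consider the centers with $d(a^*,S_2)>R_a/2$. As $d(a,a^*)\le R_a/4$, they satisfy $n_ad(a,S_2)^z>(\Lambda/4)^z(\lambda+c_a)$. Since $\conn(S_2)\le\Phi=O(W)$, inequality \eqref{eq:avg} shows that their values $\lambda+c_a$ sum to $O(W/\Lambda^z)$.

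For any other essential $a$, apply Lemma~\ref{lem:glue} to $a^*$ and its nearest center in $S_2$. With probability at least $1-\delta$, we get $\min(R_a,d_T(a^*,S_2))\le R_a/2+\delta R_a<R_a$, and then $a\notin X$. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:repair}
\E\sum_{a\in X}(\lambda+c_a)=O(W/\Lambda^z+\delta W/\eta)=O(\gamma^2W).
\end{equation}

Next, let $y_p$ be the positive part of $\min(\trho(\bar p),d_T(\bar p,S_2))-d(\bar p,S_2)$. If $p$ is not free, then $\bar p\in S_2$ and $y_p=0$. If $p$ is free, then $y_p\le2\rho(\bar p)$ always, and Lemma~\ref{lem:glue} gives $y_p\le\delta\rho(\bar p)$ with probability at least $1-\delta$. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:excess}
\E\sum_p\omega_py_p^z=O(\delta\Lambda^zW/\eta)=O(\gamma^zW).
\end{equation}

By Markov's inequality, for some $(\xi,j)$ both sums are at most three times their expectations. Let $S=S_2\cup\{a^*:a\in X\}$. From \eqref{eq:repair} we get $|X|=O(\gamma^2m)$, which is at most $\gamma m$ for small $c_z$. Since $|X|$ is an integer, $|X|\le\lfloor\gamma m\rfloor$, and so $|S|\le k$.

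The set $S$ meets all the constraints in the definition of $\val_T$. As $o_{a^*}\le2c_a$, the added anchors cost $O(\gamma^2W)$. By \eqref{eq:excess} and Fact~\ref{fact:power},
\[\val_T(S)\le o(S)+\sum_p\omega_p\big(e_p+d(\bar p,S_2)+y_p\big)^z\le\Phi+O(\gamma W).\]
Lemma~\ref{lem:move} completes the proof.
\end{proof}

\subsection{The Dynamic Program}

\begin{lemma}\label{lem:dp}
There is an algorithm that, given $T$, runs in time $\tO(N)$ and either fails or returns a set $S\subseteq\cand$ of finite value with $|S|\le k$. If some $S^\star\subseteq\cand$ has $|S^\star|\le k$ and $\val_T(S^\star)\le2W$, it returns a set of value at most $\val_T(S^\star)+O(\gamma W)$.
\end{lemma}
\begin{proof}
Group the clients by their proxies, and attach the constraint of each essential $a$ to the leaf $a^*$. Then $\val_T(S)=o(S)+\sum_{x\in Q}\psi_x(d_T(x,S))$ for nondecreasing functions $\psi_x$ with values in $[0,\infty]$.

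A \emph{promise} at a node $t$ is a value $y_t\in\Sigma_t$. It is \emph{kept} if $y_t=\infty$, or if some $f\in S$ below $t$ has $\ell_t(f)\le y_t$. If all promises are kept, then
\[d_T(x,S)\le\min_{t\text{ ancestor of }x}\big(\ell_t(x)+y_t\big).\]
Equality holds for all $x$ when each $y_t$ is the smallest label at $t$ of a center below $t$. We may therefore replace $d_T(x,S)$ by the right-hand side, and minimize over $S$ together with kept promises.

Insert dummy nodes, whose only promise is $\infty$, to turn $T$ into one binary tree with $O(\tau N)$ nodes and at most $H=O(\tau\log(2N))$ nodes on any root-to-leaf path. A \emph{state} at $t$ lists the promises of its proper ancestors, and a set of \emph{obligations}: those ancestors whose finite promise must be kept by a center below $t$. There are at most $(2\tau)^\tau$ states. A \emph{budget} is a number $(\gamma W/N)(1+\gamma/H)^i\le4W$, with $i\ge0$ an integer. There are $\tO(1)$ budgets.

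For every node $t$, state and budget, we compute bottom-up the least number of centers achievable by the following rules. First choose $y_t$, and add $t$ to the obligations if $y_t$ is finite.
\begin{itemize}
\item At an inner node, distribute the obligations among the children. Give the children budgets whose sum is at most the budget of $t$.
\item At a leaf $x$, decide whether to open $x$, which requires $x\in\cand$. Each obligation $t'$ requires that $x$ is open and $\ell_{t'}(x)\le y_{t'}$. The opening cost paid, plus $\psi_x(\min_{t'}(\ell_{t'}(x)+y_{t'}))$ with the minimum over all ancestors, must fit in the budget.
\end{itemize}
This takes time $\tO(N)$. Return the solution for the smallest root budget that needs at most $k$ centers. Its value is at most that budget.

Finally, consider $S^\star$ with its smallest valid promises. Round the cost of each leaf up to a budget. At each inner node, round the sum of the children's budgets up to a budget. The root receives at most $(1+\gamma/H)^H(\val_T(S^\star)+\gamma W)\le e^\gamma(\val_T(S^\star)+\gamma W)\le4W$. So all these budgets exist, and the claimed bound follows.
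\end{proof}

\subsection{Combining the Steps}
\begin{proof}[Proof of Lemma~\ref{lem:improve}]
There are $MJ=\tO(1)$ forests. Each is built and solved, and its solution evaluated, in time $\tO(N)$. Assume \eqref{eq:anchor}, which holds with high probability. For small $c_z$, the set given by Lemma~\ref{lem:struct} has value at most $2W$. By Lemma~\ref{lem:dp}, the returned set has value at most $\opt'+O(\gamma W)$. By Lemma~\ref{lem:sound}, its cost is no larger. Finally, $W$ is at most $2^z$ times the cost of the input solution.
\end{proof}

\section{Hub Families in Minor-Free Graphs: Proof of Lemma~\ref{lem:hub}}\label{sec:hub}

\subsection{Reducing the Treedepth in Linear Time}
An \emph{elimination forest} of a graph is a rooted forest on its vertices in which every edge of the graph joins a vertex to one of its ancestors. Every connected subgraph then has a vertex that is an ancestor of all its vertices.

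\begin{lemma}\label{lem:fragile}
Let $H$ be a $K_h$-minor-free graph and $\zeta\in(0,1/2]$. In time $(1/\zeta)^{O_h(1)}|V(H)|$, one can sample a set $Z\subseteq V(H)$ and an elimination forest of $H-Z$ of depth $(1/\zeta)^{O_h(1)}$, such that $\Pr[v\in Z]\le\zeta$ for every $v$.
\end{lemma}
\begin{proof}
A vertex is \emph{alive} until it is either \emph{discarded} into $Z$ or \emph{eliminated}. By a component we mean a connected component of the graph induced by the alive vertices. Let $N_0=1$, $b_j=\lceil h/\zeta\rceil N_j$ and $N_{j+1}=b_jN_j$, so that $N_j=\lceil h/\zeta\rceil^{2^j-1}$.

The procedure \texttt{Split}$(C;B_1,\dots,B_j)$, a call of \emph{rank} $j$, receives a component $C$. The sets $C,B_1,\dots,B_j$ are required to be disjoint, connected and pairwise adjacent in $H$. As $H$ has no $K_h$ minor, this forces $j\le h-2$. A component inside $C$ is \emph{active} if it is adjacent to all of $B_1,\dots,B_j$.
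\begin{enumerate}
\item Run a breadth-first search in $H[C]$ from any root, with layers $L_0,L_1,\dots$. Let $\Pi$ consist of the root and, for each $B_i$, a tree path from the root to a neighbor of $B_i$.
\item Choose a residue modulo $b_j$ uniformly at random, and discard all layers whose index has that residue.
\item Eliminate the alive vertices of $\Pi$, one at a time.
\item For $t=1,2,\dots$, and for each component $C'$ that is active and meets $L_t$ at the start of round $t$, call \texttt{Split}$(C';B_1,\dots,B_j,B_{j+1})$ with $B_{j+1}=\Pi\cup L_0\cup\dots\cup L_{t-1}$.
\end{enumerate}

\textbf{A call leaves no active component.} We use induction on $|C|$, and show that before round $t$ every active component avoids $L_0,\dots,L_{t-1}$. This holds for $t=1$, as the root is no longer alive.

In round $t$, the set $B_{j+1}\subseteq C$ is connected and adjacent to each of $B_1,\dots,B_j$. It is disjoint from $C'$ by the invariant and Step 3. It is adjacent to $C'$ because every vertex of $L_t$ has a neighbor in $L_{t-1}$. So the recursive call is valid. By induction, any component it leaves that is adjacent to $B_1,\dots,B_j$ is not adjacent to $B_{j+1}$, and hence avoids $L_t$. This preserves the invariant, and after the last layer nothing is active.

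We call \texttt{Split} with rank $0$ on each connected component of $H$. At rank $0$ all components are active, so no vertex stays alive.

\textbf{Probability.} After Step 2, each component inside $C$ lies in a block of fewer than $b_j$ consecutive layers between discarded ones. So a vertex takes part in at most $b_j$ direct subcalls, and in at most $N_j$ calls of rank $j$ overall. Each of those discards it with conditional probability $1/b_j$. Thus $\Pr[v\in Z]\le\sum_{j\le h-2}N_j/b_j\le\zeta$.

\textbf{Depth.} In each connected component of $H-Z$, make the earliest eliminated vertex the root, delete it, and recurse. This gives an elimination forest. If $u$ is an ancestor of $v$, then $u$ and $v$ were in the same alive component when $u$ was eliminated. The set $\Pi$ has at most $h$ vertices per layer, so a call of rank $j$ containing $v$ eliminates at most $hb_j$ such vertices $u$. The depth is therefore at most $\sum_{j\le h-2}hb_jN_j\le h^2N_{h-1}$.

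\textbf{Time.} Outside its subcalls, a call of rank $j$ scans each vertex of $C$ and its edges $O(hb_j)$ times. Membership in $B_i$ is read from the layer numbers and marks stored by the call that defined $B_i$. Summing over calls gives $O_h(N_{h-1}|V(H)|)$. The forest is built level by level within the same bound.
\end{proof}

\subsection{Construction of the Forests}
We use the decomposition of Klein, Plotkin and Rao, which consists of $O(h)$ rounds of shortest-path computations.

\begin{lemma}[\cite{KPR93,FT03}]\label{lem:kpr}
There is a constant $\sigma_h$ with the following property. Given a $K_h$-minor-free graph and $D>0$, one can sample in time $O_h(n\log n)$ a partition of $V$ into connected parts of diameter at most $D$ in the metric $d$, such that an edge of length $x$ joins two different parts with probability at most $\sigma_hx/D$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hub}]
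Fix one of the $O(\log(nU/\mu))$ nontrivial scales, and rescale so that $2^i=1$. Apply Lemma~\ref{lem:kpr} with $D=\mu/4$. Contracting the parts gives a $K_h$-minor-free graph $H$. Apply Lemma~\ref{lem:fragile} to $H$ with
\[\zeta=\frac{\mu/2}{1+\sigma_h/(\mu D)}.\]

To obtain $T$, take the elimination forest of $H-Z$ and attach the vertices of each part $Y\notin Z$ as leaves under the node $Y$. Vertices in parts of $Z$ become isolated leaves. The portal $\pi_Y$ is any vertex of $Y$.

Let $V_Y$ be the set of leaves below $Y$. For $v\in V_Y$, let $x$ be the distance from $v$ to $Y$ in $G[V_Y]$. Set $\ell_Y(v)=D(\lceil x/D\rceil+1)$ if $x\le1/\mu$, and $\ell_Y(v)=\infty$ otherwise. A finite label satisfies
\[d(v,\pi_Y)\le x+D\le\ell_Y(v)\le x+2D.\]
There are $O(\mu^{-2})$ possible labels, so $T$ has complexity $\tau=(1/\mu)^{O_h(1)}$. The labels need one shortest-path computation per node. Each vertex lies in at most $\tau$ sets $V_Y$, so the total time is $\tO(n)$.

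Let $d(u,v)\le1/\mu$, and fix a shortest path from $u$ to $v$. It meets at most $1+\sigma_h/(\mu D)$ parts in expectation. So it meets a part of $Z$ with probability at most $\mu/2$. If it does not, the parts it meets form a connected subgraph of $H-Z$, and one of them, $Y$, is an ancestor of them all. The path then lies in $G[V_Y]$ and visits $Y$. Hence
\[d_T(u,v)\le\ell_Y(u)+\ell_Y(v)\le d(u,v)+4D=d(u,v)+\mu.\]

Take $J=\Theta(\mu^{-1}\log(nU/\mu))$ independent copies. By a Chernoff bound, more than $\mu J$ of them fail for a given pair with probability at most $e^{-\mu J/6}$. A union bound over all pairs and scales finishes the proof.
\end{proof}

\section{Centroid Sets of Linear Size: Proof of Theorem~\ref{thm:centroid}}\label{sec:centroid}

Definition~\ref{def:centroid} asks for a guarantee at every client, whereas Lemma~\ref{lem:lists} controls a weighted sum. We therefore replace the random forests by three known results on $K_h$-minor-free graphs.
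\begin{enumerate}
\item[(A)] \emph{Shortcut partitions}~\cite{CCLMST24}. For every $D>0$, there is a partition of $V$ into connected parts of diameter at most $D$ with the following property. For all $u,v$, the contracted graph has a path with $O_h(\lceil d(u,v)/D\rceil)$ edges from the part of $u$ to the part of $v$, all of whose parts meet a shortest $u$--$v$ path of $G$.
\item[(B)] \emph{Weak coloring numbers}~\cite{HOQRS17}. Given an order on the vertices of a graph, let $\WR_t(x)$ be the set of vertices $y$ joined to $x$ by a path with at most $t$ edges on which $y$ is smallest. For every $t\ge1$, a $K_h$-minor-free graph has an order in which all these sets have size $O_h(t^{h-1})$.
\item[(C)] \emph{VC-dimension}~\cite{CEV07}. The balls of $G$ have VC-dimension less than $h$; edge lengths are handled by subdivision. Their dual VC-dimension is then less than $2^h$~\cite{Ass83}. By the Sauer--Shelah lemma, any $N\ge2$ balls give rise to $N^{O_h(1)}$ membership patterns on $V$.
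\end{enumerate}

\subsection{A Single Scale}
\begin{lemma}\label{lem:single}
Let $X\subseteq V$ and $R\ge2D>0$. The vertices within distance $R$ of $X$ can be split into at most $(R/D)^{O_h(1)}|X|$ classes with the following property. If $s,s'$ share a class, $p\in X$ and $d(p,s)\le R$, then $d(p,s')\le d(p,s)+3D$.
\end{lemma}
\begin{proof}
Take the partition from (A). Write $[v]$ for the part of $v$, and pick a vertex $\pi_Y$ in each part $Y$. Let $t=O_h(R/D)$ bound the number of edges in (A) for pairs at distance at most $R$. Order the contracted graph by (B), applied with $2t$. Let $\mathcal H=\bigcup_{p\in X}\WR_t([p])$.

Suppose $p\in X$ and $d(p,s)\le R$. Let $Y_{p,s}$ be the smallest part on the path given by (A). It belongs to $\WR_t([s])\cap\mathcal H$. Let $Y_s$ be the largest element of this intersection. Concatenating the paths from $[s]$ to $Y_s$ and to $Y_{p,s}$ shows that $Y_{p,s}\in\WR_{2t}(Y_s)$.

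The class of $s$ is given by $Y_s$ and by the membership of $s$ in the balls $B(\pi_Y,iD)$, for $Y\in\WR_{2t}(Y_s)$ and integers $0\le i\le R/D+2$. By (B) and (C), there are at most $(R/D)^{O_h(1)}|X|$ classes.

Let $\pi$ be the vertex picked in $Y_{p,s}$. This part meets a shortest $p$--$s$ path, so $d(p,\pi)+d(\pi,s)\le d(p,s)+2D$ and $d(\pi,s)\le R+D$. If $s'$ is in the class of $s$, then $d(\pi,s')\le d(\pi,s)+D$. The claim follows from the triangle inequality.
\end{proof}

\subsection{Combining the Scales}
\begin{proof}[Proof of Theorem~\ref{thm:centroid}]
Let $r_p=d(p,\A)$ and $\zeta=\eps/(z^22^{z+3}\log(z/\eps))$. Say that $s$ is \emph{relevant} to $p\in P$ if $d(p,s)\le r_p/\zeta$. We split $V$ into classes such that
\begin{equation}\label{eq:class}
\text{if $s,s'$ share a class and $s$ is relevant to $p$, then }\ d(p,s')\le d(p,s)+\zeta r_p.
\end{equation}

Each vertex of $P$ forms its own class. The vertices relevant to no client form one class. Any remaining $s$ is relevant only to clients with $r_p>0$. Let $q$ be such a client with the smallest $r_q$, and let $i(s)=\lfloor\log_2r_q\rfloor$. Split the vertices with $i(s)=i$ according to Lemma~\ref{lem:single}, applied with
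\[X=P_i=\{p\in P:2^i\le r_p\le5\cdot2^i/\zeta^2\},\qquad R=5\cdot2^i/\zeta^3,\qquad D=\zeta2^i/3.\]
This is possible since $q\in P_i$ and $d(q,s)\le2^{i+1}/\zeta\le R$. Each client lies in $O(\log(1/\zeta))$ of the sets $P_i$. So there are $(1/\zeta)^{O_h(1)}|P|$ classes in total.

To check \eqref{eq:class}, let $i(s)=i$ and let $s$ be relevant to $p$, so that $r_p\ge2^i$. If $p\in P_i$, Lemma~\ref{lem:single} gives the claim directly. Otherwise $r_p>5\cdot2^i/\zeta^2$. Applying Lemma~\ref{lem:single} to $q$ then gives
\[d(s,s')\le2d(q,s)+\zeta2^i\le5\cdot2^i/\zeta\le\zeta r_p.\]

Let $\cand$ contain one vertex from each class. Given $S$, let $\tilde S$ replace each center by the chosen vertex of its class. Suppose $\min(d(p,S),d(p,\tilde S))\le(8z/\eps)r_p$. The center attaining this minimum is relevant to $p$, so \eqref{eq:class} gives $|d(p,S)-d(p,\tilde S)|\le\zeta r_p$. Therefore
\[|d(p,S)^z-d(p,\tilde S)^z|\le z\zeta\big(d(p,S)+r_p\big)^z\le z2^z\zeta\big(d(p,S)^z+r_p^z\big),\]
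which is within the bound of Definition~\ref{def:centroid}.
\end{proof}

\end{document}
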